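\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{{\bf 1}}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\odd}{odd}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{\bf Prescribed Congestion over Matroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The {\em prescribed congestion problem}, a basic case of shifted combinatorial
optimization, asks for $n$ feasible solutions such that the number of solutions using
each element lies in a prescribed set. We determine its complexity over the bases of an
arbitrary matroid given by an oracle. It is solvable in polynomial time, for all $n$, if
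no prescribed set skips two consecutive integers. Any set that does, together with
singletons, makes it NP-complete. The main step is a blossom algorithm showing that the
parity problem, which needs exponentially many queries over general polymatroids, becomes
tractable once the polymatroid is dilated by any integer $n\geq2$. For $n=2$ we obtain a
Tutte--Berge type formula which characterizes the symmetric differences of two bases.

\vskip.2cm
\noindent{\bf Keywords:} shifted combinatorial optimization, matroid, matroid parity,
polymatroid, general factor, min-max theorem.
\end{abstract}

\section{Introduction}

For $S\subseteq\{0,1\}^d$, write $S^n$ for the set of $d\times n$ matrices $x$ whose
columns $x^1,\dots,x^n$ belong to $S$, and $\overline x$ for the matrix obtained by
sorting each row of $x$ in nonincreasing order. Our starting point is the following
problem, studied in \cite{KOS,KLMO,LO}.

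\vskip.2cm\noindent{\bf Shifted Combinatorial Optimization.}
For $S\subseteq\{0,1\}^d$ and $c\in\Z^{d\times n}$, find $x\in S^n$ maximizing
$c\overline x=\sum_{i,j}c_{i,j}\overline x_{i,j}$.

\vskip.2cm
The objective depends only on the {\em congestions} $m(i,x):=\sum_jx_{i,j}$ of the
elements $i\in[d]$. Kouteck\'y, Levin, Meesum and Onn \cite{KLMO} singled out a
feasibility problem which reduces to it.

\vskip.2cm\noindent{\bf Prescribed Congestion Problem (PCP).}
For $S\subseteq\{0,1\}^d$ and nonempty sets $C_1,\dots,C_d\subseteq\{0,\dots,n\}$, find
$x\in S^n$ with $m(i,x)\in C_i$ for all $i$, or assert that none exists.

\vskip.2cm
They used it as a source of hardness, proving that it is NP-hard over the perfect
matchings of a bipartite graph already for $n=2$. Here we ask what happens when $S$ is the
set of indicators of the bases of a matroid. For instance, take $n=2$, and let $C_i=\{1\}$
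for $i$ in a set $Y$ and $C_i=\{0,2\}$ otherwise. The question then reads:
{\em is $Y$ the symmetric difference of two bases?}

There is good reason to expect this to be intractable. It contains perfect matching in
nonbipartite graphs. If the two bases are drawn from two different matroids, it contains
{\em matroid parity}, which requires exponentially many oracle queries \cite{JK,Lov}.
We show that for a single matroid it is nevertheless solvable in polynomial time.

Let us review what is known. Say that $C\subseteq\Z$ has a {\em long gap} if two
successive members of $C$ differ by at least $3$. Levin and Onn \cite{LO} solved the
shifted problem over any matroid when the rows of $c$ are nonincreasing, which covers PCP
when each $C_i$ is an interval. Cornu\'ejols \cite{Cor} solved the factor problem in
graphs for degree sets without long gaps. Seb\H{o}, see \cite{Seb}, reduced such
constraints to parity constraints over any jump system, and Kobayashi \cite{Kob} gave a
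weighted reduction under a further exchange property. These reductions need an algorithm
for the parity case. Lov\'asz \cite{Lov} provided one for {\em linearly represented}
matroids, and Szab\'o \cite{Sza} used it to handle prescriptions without long gaps over
such matroids. Likewise, the symmetric differences of two bases form the {\em delta-sum}
of a matroid with itself, and delta-sums are tractable given linear representations
\cite{KW} but not in general \cite{BS}. Beyond the linear case, parity results are known
under structural assumptions, notably on double circuits \cite{DL,MPS}.

In this article we assume neither a representation nor any structure. The matroid is given
by a rank oracle, or equivalently by a linear optimization oracle for $S$. All algorithms
are deterministic, and {\em polynomial time} means that the running time, oracle calls
included, is polynomial in $d$, $n$ and the binary length of the weights.

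\vskip.2cm
We begin in Section \ref{hardness} by showing that long gaps make the problem hard, as do
distinct matroids. Section \ref{reduction} reduces the remaining case to a parity problem.
Section \ref{algorithm} solves that problem and establishes our main result, stated there
in a weighted form.

\vskip.2cm\noindent{\bf Theorem \ref{main}.}
For every matroid and every $n$, PCP over the bases can be solved in polynomial time
whenever no $C_i$ has a long gap. In particular, this covers every instance with $n=2$.

\vskip.2cm
Section \ref{two} answers the question about symmetric differences by a min-max formula,
of which the following is a special case.

\vskip.2cm\noindent{\bf Theorem \ref{minmax}.}
A set $Y$ is the symmetric difference of two bases if and only if, for every partition
$\PP$ of the ground set, there are bases $T_1,T_2$ for which
$\sum_{Q\in\PP}\big||T_1\cap Q|-|T_2\cap Q|\big|$ is at least the number of parts $Q$ with
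$|Q\cap Y|$ odd.

\vskip.2cm
Section \ref{remarks} gives an application to matroid parity and an open problem.

\section{The complexity of long gaps and of distinct matroids}\label{hardness}

The next theorem marks the limits of any positive result. Its first part adapts the usual
exact cover reduction for general factors \cite{Cor}, and its second part is in the spirit
of \cite{BS}.

\begin{theorem}\label{hard}
The following hold.
\begin{enumerate}
\item Fix $n$ and a set $C\subseteq\{0,\dots,n\}$ with a long gap. Then PCP over the bases
of transversal matroids is NP-complete, even if each $C_i$ is $C$ or a singleton.
\item Let $S_1,S_2$ be the sets of bases of two matroids given by oracles. Deciding if
there are $x^1\in S_1$ and $x^2\in S_2$ with all $m(i,x)\in C_i$ requires exponentially
many queries, even if each $C_i$ is $\{1\}$ or $\{0,2\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
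For Part 1, membership in NP is clear. Let $\alpha$ and $\alpha+k$ be successive members
of $C$ with $k\geq3$. It is NP-complete to decide if a family $\mathcal F$ of $k$-subsets
of a set $V$ contains a partition of $V$ \cite{GJ}. Build a bipartite graph between
{\em points} and {\em elements}. The points are the members of $V$ and one private point
for each $F\in\mathcal F$. Each $F$ is an element, adjacent to its $k$ members and its
private point, with prescription $C$. Each point also has a filler element adjacent to it
alone, with prescription $\{n-1\}$ for points of $V$ and $\{n-\alpha\}$ for private points.

The bases of the transversal matroid on the elements come from the matchings that cover
all points. By K\H{o}nig's edge coloring theorem, the congestion vectors of $n$ bases are
therefore the element degree vectors of those multigraphs on our edges in which points
have degree $n$ and elements have degree at most $n$. The fillers leave $\alpha$ units at
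each private point and one unit at each point of $V$. So the degree of $F$ is $\alpha$
plus the number of points of $V$ it uses, which lies in $C$ exactly when $F$ uses all or
none of its members. Hence the instance is feasible if and only if $\mathcal F$ contains a
partition.

For Part 2, let $S_1$ be the set of bases of a matroid whose ground set is split into pairs
$\{i,i'\}$. Deciding if some basis is a union of pairs requires exponentially many queries
\cite{JK,Lov}. Let $S_2$ consist of the sets with one element from each pair, and put
$C_i=\{0,2\}$ and $C_{i'}=\{1\}$. The prescriptions say precisely that
$x_{i,1}=x_{i,2}=1-x_{i',2}=x_{i',1}$ for every pair.
\end{proof}

For $n=2$ and $C=\{0,2\}$, the construction in Part 1 encodes perfect matching in an
arbitrary graph. It is therefore natural that blossoms appear in our algorithm.

\section{Reduction to parity intervals}\label{reduction}

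Let $E$ be a finite set. We write $y(X):=\sum_{i\in X}y_i$, use $X+i$ and $X-i$ for adding
and deleting an element, and let $\one_i$ be the $i$-th unit vector. Let $b:2^E\to\Z$ be a
submodular function with $b(\emptyset)=0$, given by an evaluation oracle. Its
{\em base set} is
$$B\ =\ B(b)\ :=\ \{y\in\Z^E\ :\ y(X)\leq b(X)\ \mbox{for all }X\subseteq E,\ \ y(E)=b(E)\}\ .$$
Call $b$ {\em dilated} if all its values are multiples of some integer $n\geq2$. Put
$W:=\max_X|b(X)|$, so that $|y_i|\leq2W$ on $B$. For problems over $B$, polynomial time
allows polynomial dependence on $W$. In our application $b$ is $n$ times a rank function,
so $W\leq nd$.

The {\em slack} $s_y(X):=b(X)-y(X)$ at a point $y\in B$ is nonnegative and submodular, and
$X$ is {\em tight} at $y$ if $s_y(X)=0$. We use the following standard facts, see
\cite{Mur,Sch}.
\begin{itemize}
\item[(F1)] A point of $B$ can be found greedily. Submodular functions can be minimized in
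polynomial time, and so membership in $B$ can be tested.
\item[(F2)] Tight sets are closed under union and intersection. We have
$y+\one_p-\one_q\in B$ if and only if $q$ lies in the smallest tight set containing $p$.
\item[(F3)] If $y,y'\in B$ and $y_p<y'_p$, then $y+\one_p-\one_q\in B$ for some $q$ with
$y_q>y'_q$.
\item[(F4)] The {\em reflection} $-B$ is the base set of $X\mapsto b(E\setminus X)-b(E)$,
which is dilated if $b$ is. The slack of $X$ at $-y$ is $s_y(E\setminus X)$.
\end{itemize}

Let nonempty sets $C_i\subseteq\Z$ without long gaps be given for $i\in E$. Each is either
finite and listed, or a residue class modulo $2$. Put
$$\delta_i(t):=\dist(t,C_i)\,,\qquad \Phi_K(y):=\sum_{i\in K}\delta_i(y_i)\,,\qquad
\Phi:=\Phi_E\ .$$
A {\em parity interval} is a nonempty set of integers whose successive members differ by
exactly $2$.

\vskip.2cm\noindent{\bf Parity Deficiency Problem (PDP).}
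For $b$ and parity intervals $C_i$, minimize $\Phi$ over $B$.

\begin{lemma}\label{walk}
Given $K\subseteq E$ and $y,y'\in B$ with $\Phi_K(y')<\Phi_K(y)$, we can find in polynomial
time a point $z\in B$, coordinatewise between $y$ and $y'$, with $\Phi_K(z)<\Phi_K(y)$ and
$\sum_{i\notin K}|z_i-y_i|\leq1$.
\end{lemma}
\begin{proof}
Start with $z:=y$ and repeat the following step while $\Phi_K(z)=\Phi_K(y)$. Pick $p\in K$
with $\delta_p(y'_p)<\delta_p(z_p)$. Then $z_p\notin C_p$, so either $z_p\pm1\in C_p$ or
$z_p$ is outside the convex hull of $C_p$. In both cases, moving $z_p$ one unit towards
$y'_p$ lowers $\delta_p$ by one. By (F3) and (F4) we can do so and stay in $B$ by also
moving another coordinate $z_q$ one unit towards $y'_q$. The step preserves $\Phi_K$ if
$q\in K$ and $\delta_q$ increases, and lowers $\Phi_K$ otherwise. So only the last step can
involve a coordinate outside $K$. Each step reduces $\|z-y'\|_1$ by two.
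\end{proof}

The unweighted part of the next lemma is a case of Seb\H{o}'s reduction \cite{Seb}. We
include the short proof.

\begin{lemma}\label{reduce}
Given $\lambda\in\Z_+^E$, minimizing $\sum_i\lambda_i\delta_i(y_i)$ over $B$ reduces in
polynomial time to instances of PDP with the same function $b$.
\end{lemma}
\begin{proof}
We first minimize $\Phi$. Cut each $C_i$ between any two members that differ by one. The
resulting {\em pieces} are parity intervals. Each integer $t$ has a unique nearest piece,
and $t$ and $t+1$ have the same nearest piece unless both lie in $C_i$. Given $y\in B$,
consider the instance of PDP which prescribes the piece nearest to $y_i$ for each $i$, and
all instances obtained from it by changing the piece in one coordinate. Their objectives
are at least $\Phi$ everywhere.

If $y$ is not optimal, follow the proof of Lemma \ref{walk} with $K=E$ towards an optimal
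point. Whenever a coordinate moves, its value of $\delta_i$ changes, except possibly for
the coordinate $q$ of the last step. So at most one nearest piece changes, and one of our
instances has optimal value less than $\Phi(y)$. Solving them all thus improves $y$ or
proves it optimal. At most $4W|E|$ improvements occur.

We can now minimize any $\Phi_K$, by replacing $C_i$ for $i\notin K$ with the set of all
integers from $b(E)-b(E-i)$ to $b(\{i\})$. Let $K_j$ consist of the first $j$ elements in
an order of nonincreasing $\lambda_i$. The weighted objective is a nonnegative combination
of the $\Phi_{K_j}$, so it suffices to minimize these simultaneously. For $j=|E|,\dots,1$,
apply Lemma \ref{walk} repeatedly, with $K=K_j$ and $y'$ a minimizer of $\Phi_{K_j}$, until
the current point also minimizes $\Phi_{K_j}$. Each application lowers $\Phi_{K_j}$ by at
least one and changes at most one other term, by at most one. So it increases no
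$\Phi_{K_l}$ with $l>j$.
\end{proof}

\section{A blossom algorithm for dilated functions}\label{algorithm}

Throughout this section, up to Theorem \ref{dilated}, the function $b$ is dilated by
$n\geq2$ and the $C_i$ are parity intervals. Then $|\delta_i(t+1)-\delta_i(t)|=1$ for all
$t$, so $\Phi$ has constant parity on $B$. The plan follows Edmonds \cite{Edm}: we search
until we can improve the current point or shrink something, and we show that a failed
search proves optimality. Dilation is needed only for this last step.

An integer $\tau\notin C_i$ is a {\em gap point} of $C_i$ if $\tau\pm1\in C_i$. An element
$i$ is {\em violated} at $z\in B$ if $z_i\notin C_i$. It is then {\em low} if
$z_i<\inf C_i$, {\em high} if $z_i>\sup C_i$, and a {\em hole} if $z_i$ is a gap point.
There are two kinds of {\em moves} from $z$, both with $p\neq q$:
\begin{itemize}
\item an {\em up-move} leads to a point $z+\one_p-\one_q\in B$, where $p$ is low or a hole
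at $z$;
\item a {\em down-move} leads to a point $z-\one_p+\one_q\in B$, where $p$ is high or a hole
at $z$.
\end{itemize}
A move lowers $\delta_p$, so it either preserves $\Phi$ or is {\em improving}, that is,
lowers $\Phi$. If it preserves $\Phi$, then $q$ is violated afterwards and the reverse step
is a move of the same kind. Reflecting $B$ and all $C_i$ interchanges low with high and
up-moves with down-moves.

\subsection{The shrinking procedure}

A {\em blossom} at $z$ is a pair $(a,e)$ of distinct elements such that $a$ is a hole at
$z$ and both points $z\pm(\one_a-\one_e)$ are in $B$. Suppose that $z$ has such a blossom
and no improving move. Then $\delta_e(z_e\pm1)>\delta_e(z_e)$, and so $z_e\in C_e$.

To {\em shrink} the blossom, put $K:=E-a-e$ and replace $a,e$ by one new element $u$. For
$X\subseteq K$ let
$$b'(X):=b(X)\,,\qquad b'(X+u):=b(X+a+e)\,,\qquad C_u:=z_a+z_e+1+2\Z\ .$$
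The function $b'$ is submodular and dilated. Let $B'$ and $\Phi'$ be the new base set and
objective, and let $\pi:B\to B'$ replace the coordinates $y_a,y_e$ by their sum.

\begin{lemma}\label{shrink}
We have $\Phi'(\pi y)\leq\Phi(y)$ for all $y\in B$, with equality for $y=z$. Moreover, from
any $y'\in B'$ with $\Phi'(y')<\Phi(z)$ we can compute in polynomial time a point $w\in B$
with $\Phi(w)<\Phi(z)$. In particular, $z$ is optimal if and only if $\pi z$ is.
\end{lemma}
\begin{proof}
The function $\delta_u$ takes the values $0$ and $1$, and vanishes at $y_a+y_e$ if
$y_a\in C_a$ and $y_e\in C_e$. Also $\Phi'(\pi z)=\Phi_K(z)+1=\Phi(z)$. This proves the
first statement.

Next we lift $y'$ to $B$. For $i=a,e$ compute
$\beta_i:=\min\{b(X+i)-y'(X):X\subseteq K\}$. Submodularity and $y'\in B'$ give
$\beta_a+\beta_e\geq y'_u$. Hence the point $y$ with $y_a:=\beta_a$ and
$y_e:=y'_u-\beta_a$ which agrees with $y'$ on $K$ is in $B$. Since $\Phi'$ has constant
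parity, $\Phi_K(y)\leq\Phi'(y')\leq\Phi(z)-2<\Phi_K(z)$.

Lemma \ref{walk}, applied from $z$ towards $y$, gives $w\in B$ with $\Phi_K(w)<\Phi_K(z)$
and $|w_a-z_a|+|w_e-z_e|\leq1$. If $w_e=z_e$ then $\delta_a(w_a)+\delta_e(w_e)\leq1$ and we
are done. Otherwise
\begin{equation}\label{miss}
\Phi_K(w)<\Phi_K(z)\quad\mbox{and}\quad (w_a,w_e)=(z_a,z_e+\sigma)
\quad\mbox{for some }\sigma\in\{-1,1\}\ .
\end{equation}
In this case apply Lemma \ref{walk} from $z+\sigma(\one_a-\one_e)\in B$ towards $w$. It
gives $w'$ with $\Phi_K(w')<\Phi_K(z)$ and with $(w'_a,w'_e)$ equal to one of
$$(z_a+\sigma,\,z_e-\sigma)\,,\qquad(z_a+\sigma,\,z_e)\,,\qquad(z_a,\,z_e-\sigma)\ .$$
In the first two cases $\delta_a(w'_a)+\delta_e(w'_e)\leq1$ and we are done. In the third,
$w'$ again satisfies \eqref{miss}, with $-\sigma$. On $K$ it lies between $z$ and $w$, and
it differs from $w$ there because $w'(K)=w(K)+2\sigma$. So replacing $w$ by $w'$ reduces
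$\sum_{i\in K}|w_i-z_i|$, and we finish after polynomially many repetitions.
\end{proof}

\subsection{The algorithm for PDP}

Call $z\in B$ {\em quiet} if neither $z$ nor any point one move away from $z$ has an
improving move or a blossom. This can be checked by $O(|E|^4)$ membership tests.

The following {\em search} takes $y\in B$ and either improves it or declares it optimal. It
builds a list of points $z^0,z^1,\dots$, all of value $\Phi(y)$, and sets
$R_0\subset R_1\subset\cdots$. Initially $t=0$, $z^0=y$, and $R_0$ is the set of elements
violated at $y$.
\begin{enumerate}
\item If $z^t$ or a point one move away has an improving move, return the improved point.
\item Otherwise, if one of these points $z$ has a blossom, shrink it and run the search
recursively from $\pi z$. Using Lemma \ref{shrink}, return an improved point or declare $y$
optimal accordingly.
\item Otherwise $z^t$ is quiet. If some listed point has a move with $q\notin R_t$, let
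$z^{t+1}$ be the result of this move, put $R_{t+1}:=R_t+q$, increase $t$ and go to Step 1.
\item If there is no such move, declare $y$ optimal.
\end{enumerate}
At most $|E|+1$ points are listed. There is at most one recursive call, on a smaller ground
set and with no larger $W$. So the search takes polynomial time. To solve PDP we start from
any point of $B$ and repeat the search, which improves at most $4W|E|$ times.

\subsection{The analysis}

It remains to justify Step 4. Assume that it is reached, and let $R$ be the last set $R_t$.
By construction we have the following properties.
\begin{itemize}
\item The listed points are quiet, and are connected to each other by moves.
\item $R_t$ is the set of elements violated at one or more of $z^0,\dots,z^t$, and $z^t$
agrees with $y$ outside $R_t$.
\item Every move from a listed point has $p,q\in R$.
\end{itemize}
These properties are invariant under reflection, so every statement below has a reflected
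version.

For $i\in X$ put $\mu_i(X):=b(X)-b(X-i)$. This is a multiple of $n$ and is nonincreasing in
$X$. If $X$ is tight at $z$, then $z_i-\mu_i(X)=s_z(X-i)\geq0$. Note also that if $i$ is not
high at $z$, then either $z_i\leq\inf C_i$, or $z_i\in\{\tau,\tau+1\}$ for a unique gap point
$\tau$ of $C_i$, but not both.

Call $X\subseteq R$ {\em stable} at $z$ if it is tight, has no high element, and satisfies
$\mu_i(X)=\tau$ whenever $i\in X$ and $z_i\in\{\tau,\tau+1\}$ for a gap point $\tau$ of $C_i$.

\begin{lemma}\label{stable}
The following hold at every listed point $z$.
\begin{enumerate}
\item Tight subsets of stable sets are stable, and unions of stable sets are stable.
\item If $p$ is low or a hole, then the smallest tight set $F$ containing $p$ is stable.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $X$ be stable and let $i\in X$ have $z_i\in\{\tau,\tau+1\}$ with $\tau$ a gap point. If
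$X'\subseteq X$ is tight and contains $i$, then
$\tau=\mu_i(X)\leq\mu_i(X')\leq z_i\leq\tau+1$. Both values of $\mu_i$ are multiples of
$n\geq2$, so they are equal. Hence $X'$ is stable.

Now let $X'$ be any other stable set, and put $\epsilon:=z_i-\tau=s_z(X-i)$. We need
$s_z((X\cup X')-i)=\epsilon$, and the inequality $\geq$ holds because $\mu_i$ is
nonincreasing. If $i\notin X'$, this slack is at most $s_z(X-i)+s_z(X')=\epsilon$. If
$i\in X'$, then $X\cap X'$ is stable by the previous paragraph. So $X-i$, $X'-i$ and
$(X\cap X')-i$ all have slack $\epsilon$, and submodularity again gives the bound
$\epsilon$. This proves Part 1.

For Part 2, take $i\in F$ and put $z':=z+\one_p-\one_i$. By (F2), either $i=p$ and $z'=z$,
or $z'$ arises by an up-move, which is not improving. In both cases $i\in R$, the element
$i$ is low or a hole at $z'$, and $z_i\in\{z'_i,z'_i+1\}$. In particular $i$ is not high at
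$z$. If $i$ is low at $z'$, then $z_i\leq\inf C_i$ and there is nothing more to check.

Suppose that $i$ is a hole at $z'$. For each $j\in F-i$ we have
$z'+\one_i-\one_j=z+\one_p-\one_j\in B$. Since $z'$ has no blossom,
$z'+\one_j-\one_i\notin B$, so some set tight at $z'$ contains $j$ and avoids $i$. The set
$F$ is also tight at $z'$. Intersecting it with the union of these sets shows that $F-i$ is
tight at $z'$. Thus $\mu_i(F)=z'_i$, as required.
\end{proof}

By Lemma \ref{stable}, each listed point $z$ has a largest stable set $A(z)$, and it
contains all low elements and all holes. For a hole $i$ the set $A(z)-i$ is tight. So
deleting any set of holes from $A(z)$ leaves a set which is tight and hence stable. Let
$A^\circ(z)$ be the result of deleting all holes. Let $A_*(z)$ and $A_*^\circ(z)$ be the
corresponding sets for the reflected instance. By (F4), the set $E\setminus A_*(z)$ is
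tight at $z$, and
\begin{equation}\label{dual}
s_z\big((E\setminus A_*(z))+i\big)=1\qquad
\mbox{if $i\in A_*(z)$ and $z_i+1$ is a gap point of $C_i$}\ .
\end{equation}

The next lemma shows that each element plays a single role throughout the search.

\begin{lemma}\label{types}
There are a partition $R=L\uplus H\uplus U$ and a gap point $\tau_i$ of $C_i$ for each
$i\in H$ such that every listed point $z$ satisfies
$$z_i\leq\inf C_i\ \ (i\in L)\,,\qquad |z_i-\tau_i|\leq1\ \ (i\in H)\,,\qquad
z_i\geq\sup C_i\ \ (i\in U)\,,$$
$$A(z)=L\cup\{i\in H:z_i\geq\tau_i\}\,,\qquad A_*(z)=U\cup\{i\in H:z_i\leq\tau_i\}\ .$$
Moreover, $g(z):=z(L)+\sum_{i\in H}\max\{z_i-\tau_i,0\}$ is the same at all listed points.
\end{lemma}
\begin{proof}
Consider a move with elements $p,q$ between listed points $z$ and $z'$. We claim:
\begin{itemize}
\item[(a)] for an up-move, $A(z)=A(z')$, and this set contains $p$ and $q$;
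\item[(b)] for a down-move, $A^\circ(z)=A^\circ(z')$, and this set avoids $p$ and $q$.
\end{itemize}
In (a), Lemma \ref{stable} and (F2) give $p,q\in A(z)$, so $A(z)$ is tight at $z'$. The
values $z_p,z'_p$ are either both at most $\inf C_p$, or are $\tau,\tau+1$ for a gap point
$\tau$. The same holds for $z'_q,z_q$, since the reverse step is an up-move. So $A(z)$ is
stable at $z'$. This gives $A(z)\subseteq A(z')$, and reversing the move gives equality.
In (b), the element $p$ is high or a hole, so $p\notin A^\circ(z)$. As $A^\circ(z)$ is tight
and $z'\in B$, also $q\notin A^\circ(z)$. So $A^\circ(z)$ is stable at $z'$ and has no holes
there. Again equality follows by reversing the move.

Say that an element $i$ has, at a listed point $z$,
\begin{itemize}
\item type $L$ if $i\in A(z)$ and $z_i\leq\inf C_i$;
\item type $U$ if $i\in A_*(z)$ and $z_i\geq\sup C_i$;
\item type $\tau$, for a gap point $\tau$ of $C_i$, if $i\in A(z)$ and
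$z_i\in\{\tau,\tau+1\}$, or if $i\in A_*(z)$ and $z_i\in\{\tau,\tau-1\}$.
\end{itemize}
An up-move between listed points preserves every type of $i$. For a type witnessed by
$A(z)$ this follows from (a) and its proof, and this includes the type of a hole. Any other
type is witnessed by $A_*^\circ(z)$, and the reflection of (b) applies. By reflection,
down-moves preserve types as well. So $i$ has the same types at all listed points.

Each $i\in R$ is violated at some listed point $z$. There it has exactly one type: $L$ if it
is low, $U$ if it is high, and $z_i$ if it is a hole. This defines $L,U,H$ and the $\tau_i$,
and proves the bounds on $z_i$. The formula for $A(z)$ follows, since $A(z)$ contains all
holes and witnesses a type for each of its elements. The formula for $A_*(z)$ is its
reflection. Finally,
$$g(z)\ =\ z(A(z))-\tau(A(z)\cap H)\ =\ z(A^\circ(z))-\tau(A^\circ(z)\cap H)\ .$$
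Up-moves preserve the first expression by (a), and down-moves preserve the second by (b).
\end{proof}

We come to the key step, which says that $y$ {\em maximizes} the convex function $g$ over
$B$. This amounts to maximizing a submodular function, which in general cannot be verified
by few queries. Here, dilation forces a nearest counterexample to differ from a known set
in at most two elements.

\begin{lemma}\label{key}
We have $g(v)\leq g(y)$ for every $v\in B$.
\end{lemma}
\begin{proof}
Put $\gamma:=g(y)$, and for $Z\subseteq H$ put $h(Z):=b(L\cup Z)-\tau(Z)$. Since
$g(v)=\max_Z\{v(L\cup Z)-\tau(Z)\}$, it suffices to prove $h(Z)\leq\gamma$ for all $Z$.
Each $i\in H$ is a hole at some listed point $z$, where $\tau_i=\mu_i(A(z))$. So the
$\tau_i$ are multiples of $n$, and hence so are all values of the submodular function $h$.

Let $I_t:=\{i\in H:z^t_i=\tau_i+1\}$. If $J$ is any set of holes at $z^t$, then
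$L\cup I_t\cup J$ is stable at $z^t$. As $g(z^t)=\gamma$, this gives
\begin{equation}\label{local}
h(I_t\cup J)=\gamma\qquad\mbox{and}\qquad h((I_t\cup J)-i)=\gamma\quad
\mbox{for all }i\in I_t\ .
\end{equation}

We show by induction on $t$ that $h(Z)\leq\gamma$ whenever $Z\sd I_0\subseteq R_t$. The last
value of $t$ then gives the lemma. For $t=0$ such a set $Z$ is the union of $I_0$ and a set
of holes at $y$, so \eqref{local} applies.

Let $t\geq1$, write $z:=z^t$ and $R_t=R_{t-1}+j$, and suppose that the claim fails for $t$.
By induction, every counterexample $Z$ has $j\in Z\sd I_0$. So $j\in H$, and $j$ is a hole at
$z$. Let $I$ be the one of $I_t$ and $I_t+j$ which agrees with $I_0$ on $j$. Then
$I\sd I_0\subseteq R_{t-1}$. Choose a counterexample $Z$ with $|Z\sd I|$ minimum, and put
$P:=Z\setminus I$ and $Q:=I\setminus Z$. Note that $j\in P\cup Q$.

Since $z\in B$, all $|z_i-\tau_i|\leq1$, and $z_j=\tau_j$, every $Z'\subseteq H$ satisfies
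\begin{equation}\label{lower}
h(Z')\ \geq\ z(L\cup Z')-\tau(Z')\ \geq\ \gamma-|(Z'\sd I)-j|\ .
\end{equation}
For $w\in P$, minimality gives $h(Z-w)\leq\gamma<h(Z)$, so $h(Z)-h(Z-w)\geq2$ by
divisibility. By submodularity, adding $w$ to any subset of $Z-w$ raises $h$ by at least
two. Hence $h(Z\setminus P)\leq\gamma-2(|P|-1)$ if $P\neq\emptyset$. Similarly, for $i\in Q$
we have $h(Z+i)\leq\gamma<h(Z)$, so adding $i$ to any superset of $Z$ that avoids $i$ lowers
$h$ by at least two. Hence $h(Z\cup Q)\leq\gamma-2(|Q|-1)$ if $Q\neq\emptyset$. Comparing
with \eqref{lower} we obtain
\begin{equation}\label{sizes}
2(|P|-1)\leq|Q-j|\qquad\mbox{and}\qquad 2(|Q|-1)\leq|P-j|\ ,
\end{equation}
where the first inequality is trivial for empty $P$ and the second for empty $Q$.

Suppose that $j\in P$, so $I=I_t$. Then \eqref{sizes} gives $4(|Q|-1)\leq2(|P|-1)\leq|Q|$,
whence $|Q|\leq1$ and $P=\{j\}$. So $Z$ is $I_t+j$ or $I_t+j-i$ with $i\in I_t$,
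contradicting \eqref{local}.

Suppose that $j\in Q$, so $I=I_t+j$. In the same way $|P|\leq1$ and $Q=\{j\}$. In view of
\eqref{local}, we must have $Z=I_t+w$ for some $w\in H$ with $z_w=\tau_w-1$. Put
$X:=L\cup I_t$ and $X':=E\setminus A_*(z)$. By Lemma \ref{types}, $X\subseteq X'$ and
$j,w\notin X'$. We bound three slacks.
\begin{itemize}
\item $s_z(X'+w)=1$, by \eqref{dual}.
\item $s_z(X+j+w)=h(I+w)-(\gamma-1)\leq1$, by induction, as $(I+w)\sd I_0\subseteq R_{t-1}$.
\item $s_z(X'+j+w)\geq1$. Indeed, $X'+j=X'\cup(X+j)$ is tight, so this slack equals
$\mu_w(X'+j+w)-\tau_w+1$, which is $1$ modulo $n$ and hence nonzero.
\end{itemize}
Submodularity for the sets $X'+w$ and $X+j+w$ now yields $s_z(X+w)\leq1$. Therefore
$h(Z)=\gamma-1+s_z(X+w)\leq\gamma$, again a contradiction.
\end{proof}

Combining the lemmas gives the result for dilated functions.

\begin{theorem}\label{dilated}
Let $b$ be a dilated submodular function given by an oracle, let the nonempty sets $C_i$ have
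no long gaps, and let $\lambda\in\Z_+^E$. Then $\sum_i\lambda_i\dist(y_i,C_i)$ can be
minimized over $B(b)$ in time polynomial in $|E|$, $\max_X|b(X)|$ and the input length.
\end{theorem}
\begin{proof}
By Lemma \ref{reduce} it suffices to solve PDP, and so to show that $y$ is optimal when Step
4 is reached. Put $g_*(v):=-v(U)+\sum_{i\in H}\max\{\tau_i-v_i,0\}$. Every $v\in B$ satisfies
$$\Phi(v)\ \geq\ \sum_{i\in L}(\inf C_i-v_i)+\sum_{i\in U}(v_i-\sup C_i)
+\sum_{i\in H}(1-|v_i-\tau_i|)\ =\ \kappa-g(v)-g_*(v)\ ,$$
where $\kappa$ does not depend on $v$. Equality holds for $v=y$, by Lemma \ref{types} and
because no element outside $R$ is violated at $y$. By Lemma \ref{key} and its reflection, $y$
maximizes both $g$ and $g_*$ over $B$. Hence $\Phi(v)\geq\Phi(y)$.
\end{proof}

\begin{theorem}\label{main}
Let $S\subseteq\{0,1\}^d$ be the set of bases of a matroid given by an oracle. Given $n$,
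nonempty sets $C_i\subseteq\{0,\dots,n\}$ without long gaps, and $\lambda\in\Z_+^d$, we can
find in polynomial time a matrix $x\in S^n$ minimizing
$$\sum_{i=1}^d\lambda_i\dist(m(i,x),C_i)\ .$$
In particular, PCP with such sets is solvable in polynomial time.
\end{theorem}
\begin{proof}
For $n=1$ the objective is affine on $\{0,1\}^d$ and the greedy algorithm applies. For
$n\geq2$ let $r$ be the rank function, so that $b:=nr$ is dilated. The congestion vector of
each $x\in S^n$ lies in $B(b)$. Conversely, any $y\in B(b)$ is nonnegative, and we may replace
each $i$ by $y_i$ parallel copies. Since $y(X)\leq nr(X)$ for all $X$, the matroid partition
algorithm \cite[Chapter 42]{Sch} splits these copies into $n$ independent sets in polynomial
time. They are all bases because $y([d])=nr([d])$. Now apply Theorem \ref{dilated}.
\end{proof}

Theorems \ref{hard} and \ref{main} give a dichotomy. Fix $n$ and a family of allowed
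prescriptions which includes the singletons. Then PCP over matroid bases is polynomial if no
member of the family has a long gap, and NP-hard otherwise. Theorem \ref{main} also solves the
shifted problem for $c_{i,j}=\lambda_i(\delta_i(j-1)-\delta_i(j))$, since then
$c\overline x=\sum_i\lambda_i(\delta_i(0)-\delta_i(m(i,x)))$. These rows need not be
nonincreasing as in \cite{LO}, and may even alternate in sign.

\section{The case $n=2$}\label{two}

Here we regard bases as subsets of $[d]$. The elements of congestion one under two bases
$T_1,T_2$ form the set $T_1\sd T_2$.

\begin{corollary}
Given a matroid by an oracle and $w\in\Z^d$ with arbitrary signs, we can find in polynomial
time two bases maximizing $w(T_1\sd T_2)$.
\end{corollary}
\begin{proof}
Use Theorem \ref{main} with $\lambda_i=|w_i|$, taking $C_i=\{1\}$ if $w_i>0$ and $C_i=\{0,2\}$
otherwise. The objective is then $\sum_i\max\{w_i,0\}-w(T_1\sd T_2)$.
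\end{proof}

Fix $Y\subseteq[d]$. For a partition $\PP$ of $[d]$, let $\odd(\PP)$ be the number of parts $Q$
with $|Q\cap Y|$ odd, and let
$$\diam(\PP)\ :=\ \max\Big\{\sum_{Q\in\PP}\big||T_1\cap Q|-|T_2\cap Q|\big|\ :\
T_1,T_2\mbox{ bases}\Big\}\ .$$

\begin{theorem}\label{minmax}
For every matroid on $[d]$ and every $Y\subseteq[d]$,
$$\min_{T_1,T_2\ \rm bases}|T_1\sd T_2\sd Y|\ =\ \max_{\PP}\,\big(\odd(\PP)-\diam(\PP)\big)\ .$$
\end{theorem}
\begin{proof}
If $|Q\cap Y|$ is odd and $Q$ avoids $T_1\sd T_2\sd Y$, then $|T_1\cap Q|$ and $|T_2\cap Q|$
have different parities. Hence $\odd(\PP)\leq|T_1\sd T_2\sd Y|+\diam(\PP)$ always holds.

For the converse let $\varphi$ be the minimum. Take $b=2r$, and let $C_i$ be the set of odd
integers for $i\in Y$ and of even integers otherwise. Then $\varphi=\min_B\Phi$. Run the search
from an optimal point. By Lemma \ref{shrink} it finds no improvement at any depth, so it reaches
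Step 4 in some shrunken instance, at a point $y$ of value $\varphi$. We use the notation of the
analysis for this instance.

Its elements are the parts $Q$ of a partition of $[d]$. Each shrinking step has $C_u=C_a+C_e$,
so $C_Q=|Q\cap Y|+2\Z$. In particular $L=U=\emptyset$. For $Q\in H$ the gap point $\tau_Q$ is
even, as noted in the proof of Lemma \ref{key}, so $|Q\cap Y|$ is odd. Exactly $\varphi$
elements are holes at $y$, so $g(y)+g_*(y)=|H|-\varphi$.

Merge the parts outside $H$, if any, into a single part $N$. Call the resulting partition $\PP$,
so that $\odd(\PP)\geq|H|$. For $v$ in the shrunken base set, let $v_N$ be the sum of its
coordinates outside $H$, and put $\tau_N:=y_N$. Since $v(H)-\tau(H)=g(v)-g_*(v)$, we have
$$v_N-\tau_N\ =\ \big(g(y)-g(v)\big)-\big(g_*(y)-g_*(v)\big)\ .$$
Both brackets are nonnegative by Lemma \ref{key} and its reflection. Therefore
$$\sum_{Q\in\PP}|v_Q-\tau_Q|\ =\ g(v)+g_*(v)+|v_N-\tau_N|\ \leq\ g(y)+g_*(y)\ =\ |H|-\varphi\ .$$
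This applies to $v_Q=2|T\cap Q|$ for every basis $T$. The triangle inequality now gives
$2\diam(\PP)\leq2(|H|-\varphi)$, and so $\odd(\PP)-\diam(\PP)\geq\varphi$.
\end{proof}

\section{Remarks}\label{remarks}

Choosing several solutions at once usually makes a problem harder. For parity constraints the
opposite can happen. For $n=1$ the problem in the next proposition is matroid parity, and
requires exponentially many queries.

\begin{proposition}
Given $n\geq2$ and a matroid by an oracle, with ground set $[d]$ split into pairs, we can decide
in polynomial time if there are $n$ disjoint bases whose union is a union of pairs.
\end{proposition}
\begin{proof}
Let $E$ consist of $[d]$ and one new element for each pair, and let $u(i)$ be the new element of
the pair containing $i$. The function
$$b(X)\ :=\ n\,r(X\cap[d])+\sum_{i=1}^d n\min\{1,|X\cap\{i,u(i)\}|\}$$
is submodular and dilated. The base set of a sum of integer submodular functions is the
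Minkowski sum of their base sets \cite[Chapter 4]{Mur}. So the points of $B(b)$ are those with
coordinate $y_i+t_i$ at each $i$ and coordinate $2n-t_i-t_{i'}$ at each pair $\{i,i'\}$, where
$y$ is the congestion vector of $n$ bases and $t\in\{0,\dots,n\}^d$. Prescribe $\{1\}$ at each
$i$ and $\{2n-2,2n\}$ at each pair. This is feasible exactly when some such $y$ lies in
$\{0,1\}^d$ and has $y_i=y_{i'}$ for all pairs. Apply Theorem \ref{dilated}.
\end{proof}

Finally, we have not settled the shifted problem over oracle matroids for $n=2$ and an
{\em arbitrary} matrix $c$. This is the version of our problem with an additional linear
objective, and by Section \ref{hardness} it contains weighted nonbipartite matching. Over
bipartite matchings the same problem is NP-hard \cite{KLMO}, and over matroids it is NP-hard for
every $n\geq3$ by Theorem \ref{hard}. It would be interesting to know whether Lemma \ref{key}
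has a weighted analogue that resolves this remaining case.

\end{document}
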